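# The inertial threshold of the anchored Douglas–Rachford method with power-law parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The anchored inertial Douglas–Rachford method is known to converge strongly for non-decreasing inertial factors with supremum below $1/3$, the same bound as without an anchor. We ask how much additional inertia the anchor can absorb. Fix a relaxation $\beta\in(0,2)$ and let $\theta^*$ be the corresponding bound without an anchor. Let the parameters be smooth power laws, with anchor weights $\alpha_k\sim ak^{-p}$, $0<p\le1$, and inertial factors satisfying $\theta_k-\theta^*\sim c\sqrt{\alpha_k}$, $c>0$. The answer is governed by an explicit function $E_k$ of $(\alpha_k,\theta_k)$. The method converges strongly on every solvable problem if $\limsup k^{(2+p)/3}E_k$ is below a positive constant. It can diverge, in infinite dimension, if the lower limit exceeds a second constant. For $\beta=1$, $p<1$ and $\theta_k=1/3+c\sqrt{\alpha_k}$, convergence on all solvable problems holds exactly when $c\le(2/3)^{3/2}$. For $\alpha_k=a/k$, every $c$ is admissible on affine problems, whereas large $c$ fails on a nonlinear one.

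## 1 Introduction

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $H$. We study the inclusion
$$0\in Au+Bu,\tag{1}$$
whose solution set $S$ is always assumed nonempty. Fix $\lambda>0$. Write $J_A=(I+\lambda A)^{-1}$ and $R_A=2J_A-I$, likewise for $B$, and put
$$e:=\tfrac12(I-R_AR_B),\qquad F:=\{z:e(z)=0\}.$$
Then $e$ is firmly nonexpansive and $S=J_B(F)$. The Douglas–Rachford method is the iteration of $I-e$ (Lions and Mercier 1979; Eckstein and Bertsekas 1992).

Shehu et al. (2021) combined this method with an inertial step and an anchor in the sense of Halpern (1967). With constant relaxation $\beta$, their scheme reads: $z_0,z_1\in H$,
$$\begin{cases}y_k=\alpha_kz_0+(1-\alpha_k)z_k+\theta_k(z_k-z_{k-1}),\\ z_{k+1}=y_k-\beta e(y_k).\end{cases}\tag{2}$$
They obtained strong convergence for $\beta\le1$, $\alpha_k\downarrow0$, $\sum\alpha_k=\infty$ and $0\le\theta_k\le\theta_{k+1}\le\theta<1/3$. The limit, written $P_Sz_0$ in their paper, is the projection $P_Fz_0$, and $J_BP_Fz_0$ solves (1).

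### 1.1 Motivations and contributions

The number $1/3$ comes from the unanchored inertial proximal method of Alvarez and Attouch (2001). An unanchored inertial Douglas–Rachford method was analysed by Boţ et al. (2015). For constant parameters and no anchor, weak convergence is known when $\beta(1-\theta+2\theta^2)<2(1-\theta)^2$ (Attouch and Cabot 2020; Alves et al. 2020). This says that $\theta<\theta^*$, where we set
$$d:=\sqrt{16/\beta-7},\qquad \theta^*:=\frac{d-1}{d+3},\qquad c^*:=\sqrt{\theta^*(1-d^{-2})}.$$
For $\beta=1$ we have $\theta^*=1/3$ and $c^*=(2/3)^{3/2}$.

Shehu et al. (2021) proposed modifying (2) in order to pass $1/3$. But the anchor in (2), introduced to make the convergence strong, is also a damping term. *Does the unmodified method already tolerate more inertia than $\theta^*$, and how much?* To our knowledge this has not been asked. Other anchored methods admit larger factors by imposing conditions on the computed iterates (for example, Thong and Vinh 2019). Here all parameters are prescribed in advance.

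Throughout, $\beta\in(0,2)$ and $\Gamma:=1/\beta-1$. Define
$$\mu_k:=\theta_k(1+2\Gamma),\quad \gamma_k:=\frac{(1+\theta_k-\alpha_k)(1+2\Gamma(1+\theta_k))}{4\mu_k},\quad E_k:=2\mu_k(1-\gamma_k)^2-\alpha_k-\Gamma\alpha_k^2 .\tag{3}$$
The number $E_k$ measures the instability of (2) with its parameters frozen at step $k$ (Remark 3.6). For $\beta=1$,
$$E_k>0\iff\big(\sqrt{2\theta_k}-\sqrt{1-\theta_k}\big)^2>\alpha_k.\tag{4}$$

Say that a function $f$, of class $C^2$ near infinity, is *of type* $Ct^{-s}$ if $f^{(j)}(t)\sim(Ct^{-s})^{(j)}$ for $j=0,1,2$. Our standing assumption is:

**(A)** $\alpha_k\in(0,1)$ and $\theta_k\in[0,1)$. For large $k$, $\alpha_k=\alpha(k)$ and $\theta_k=\theta(k)$, where $\alpha$ is of type $at^{-p}$ and $\theta-\theta^*$ is of type $c\sqrt a\,t^{-p/2}$. Here $a,c>0$ and $0<p\le1$.

Put $q:=(2+p)/3$. Under (A) we prove the following, with positive constants $\kappa_1,\kappa_2$ depending only on $\beta,a,p$.

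- If $\limsup k^qE_k<\kappa_1$, then $z_k\to P_Fz_0$ strongly for all $A,B$ (Theorem 3.4). This includes schedules in which every late step is unstable when frozen.
- If $\liminf k^qE_k>\kappa_2$, the iterates are unbounded on some infinite-dimensional problem (Theorem 4.2). So the exponent $q$ is exact. For $p<1$, the critical value of $c$ is $c^*$ (Corollary 4.3).
- On affine problems, $\limsup k^qE_k<\infty$ suffices (Theorem 3.5). So rotations, the usual source of counterexamples, cannot detect the transition at this scale.

The mechanism is as follows. Just above $\theta^*$, only oscillations near one frequency escape damping, and that frequency drifts with $k$. Monotonicity prevents an orbit from following the drift without losing a fixed fraction of its energy every $k^q$ steps.

Section 2 collects the tools. Section 3 proves the convergence results, Sect. 4 constructs the divergent example, and Sect. 5 lists what remains open.

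## 2 Preliminaries

The map $T:=I-\beta e$ is nonexpansive and its fixed point set is $F$. Firm nonexpansiveness of $e$ is equivalent to
$$\langle Q,P\rangle\ge\Gamma\|Q\|^2\quad\text{for } P=Ty-Ty',\quad Q=(y-Ty)-(y'-Ty').\tag{5}$$
For a sequence $x=\{x_k\}$, set
$$L_kx:=x_{k+1}-(1+\theta_k-\alpha_k)x_k+\theta_kx_{k-1},\qquad D_kx:=x_{k+1}-2\gamma_kx_k+x_{k-1},$$
and $N_k(x):=(\|x_k\|^2+\|x_{k-1}\|^2)^{1/2}$. Then (2) gives
$$z_{k+1}=Ty_k,\qquad y_k-z_{k+1}=\alpha_kz_0-L_kz.\tag{6}$$

Let $\ell_k(x):=1-(1+\theta_k-\alpha_k)e^{-ix}+\theta_ke^{-2ix}$. For real $x$, dropping indices on the right,
$$\begin{aligned}\Pi_k(x):=\operatorname{Re}\ell_k(x)+\Gamma|\ell_k(x)|^2&=2\mu\cos^2x-4\mu\gamma\cos x+1-\theta+\Gamma\big((1+\theta-\alpha)^2+(1-\theta)^2\big)\\&=2\mu(\cos x-\gamma)^2-E.\end{aligned}\tag{7}$$
The last equality holds because $\Pi_k(0)=\alpha+\Gamma\alpha^2$. Also,
$$4\mu(1-\gamma)=\big[3\theta-1-2\Gamma(1-\theta)^2\big]+\alpha(1+2\Gamma(1+\theta)).$$
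The bracket vanishes at $\theta^*$ and has derivative $d$ there. Hence (A) lets us write $\gamma_k=\cos\omega_k$ for large $k$, with $\omega_k=\omega(k)$ and $\omega$ of type $Ct^{-p/4}$ for some $C>0$. Moreover, with $b:=a(c/c^*)^2$,
$$2\mu_k(1-\gamma_k)^2\sim\tfrac12\mu_k\omega_k^4\sim bk^{-p},\qquad k^pE_k\to b-a.\tag{8}$$

**Lemma 2.1** *For any sequence $x$, any $\omega\in(0,\pi)$ and any integer $l\ge1$,*
$$x_{m+l}+x_{m-l}-2\cos(l\omega)x_m=\sum_{|j|<l}\frac{\sin((l-|j|)\omega)}{\sin\omega}\big(x_{m+j+1}-2\cos\omega\,x_{m+j}+x_{m+j-1}\big).$$

*Proof* Let $G_j$ be the weights on the right, extended by zero. Then $G_{j+1}-2\cos\omega\,G_j+G_{j-1}$ equals $1$ at $j=\pm l$, equals $-2\cos(l\omega)$ at $j=0$, and vanishes elsewhere. ∎

Let $v_k$ be the unique solution of $v_k=\alpha_kz_0+(1-\alpha_k)Tv_k$, and put $w_{k+1}:=Tv_k$. By the theorem of Browder (1967), $v_k\to P_Fz_0$ strongly, and therefore $w_k\to P_Fz_0$. Comparison with this path is a standard device; see Boţ and Nguyen (2024) and Chen (2026) for the link between anchoring and regularization.

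**Lemma 2.2** *We have $\sum_{k=n-1}^{2n}\|w_{k+1}-w_k\|\to0$ as $n\to\infty$.*

*Proof* With $\tilde\alpha_k=\alpha_k/(1-\alpha_k)$ we have $\beta e(v_k)=\tilde\alpha_k(z_0-v_k)$. Monotonicity of $e$ gives
$$(\tilde\alpha_k+\tilde\alpha_{k+1})\|v_{k+1}-v_k\|^2\le(\tilde\alpha_k-\tilde\alpha_{k+1})\big(\|v_{k+1}-z_0\|^2-\|v_k-z_0\|^2\big).$$
For large $k$, $0<\tilde\alpha_k-\tilde\alpha_{k+1}=O(\tilde\alpha_k/k)$. Since $\{v_k\}$ is bounded, telescoping yields $\sum k\|v_{k+1}-v_k\|^2<\infty$. Now use the Cauchy–Schwarz inequality and the nonexpansiveness of $T$. ∎

## 3 Analysis of the convergence

We begin with an energy identity. For $\beta=1$, $\theta=1/3$, $\alpha=0$, it is the G-stability identity of the two-step backward differentiation formula (see Dahlquist 1978). With $g_k:=1+2\Gamma(1-\theta_k)$, set
$$W_k(v,w):=(1-\theta_k+g_k)\|v\|^2-(1+\theta_k-\alpha_k)g_k\langle v,w\rangle+\theta_kg_k\|w\|^2,$$
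and $V_k(x):=W_k(x_k,x_{k-1})$.

**Lemma 3.1** *For every sequence $x$ and all large $k$,*
$$2\langle L_kx,x_{k+1}\rangle+2\Gamma\|L_kx\|^2=W_k(x_{k+1},x_k)-W_k(x_k,x_{k-1})+\mu_k\|D_kx\|^2-2E_k\|x_k\|^2.\tag{9}$$
*Moreover $V_k(x)\asymp N_k(x)^2$, with constants depending only on $\beta$.*

*Proof* Compare the coefficients of the six inner products in (9). Five agree by the definitions of $\mu_k,\gamma_k,g_k$. The coefficients of $\|x_k\|^2$ agree because the constant terms in (7) do.

At $(\alpha,\theta)=(0,\theta^*)$ we have $(1-\theta)g=2\theta$. Hence $g>0$ and $4\theta g(1-\theta+g)-(1+\theta)^2g^2=4\theta^2>0$. So $W_k$ tends to a positive definite form. ∎

We say that $x$ has *defect* $\{f_k\}$ if the inequality in (5) holds for $P=x_{k+1}$ and $Q=f_k-L_kx$. Two cases follow from (6). Comparing $y_k$ with $v_k$, the error $\xi:=z-w$ has defect
$$f_k=-(1-\alpha_k)(w_{k+1}-w_k)+\theta_k(w_k-w_{k-1}).\tag{10}$$
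Comparing $y_{k+l}$ with $y_k$, the sequence $\{z_{k+l}-z_k\}_k$ has defect
$$f_k=(\alpha_{k+l}-\alpha_k)(z_0-z_{k+l})+(\theta_{k+l}-\theta_k)(z_{k+l}-z_{k+l-1}).\tag{11}$$

**Lemma 3.2** *There are $C_0,\kappa_0>0$, depending only on $\beta$, with the following property. Let $m<m'$ with $m$ large, and suppose $\sum_{k=m}^{m'-1}\max\{E_k,0\}\le\kappa\le\kappa_0$. Let $x$ have defect $\{f_k\}$, and put $\varphi=\sum_{k=m}^{m'-1}\|f_k\|$ and $M=\max_{m\le k\le m'}N_k(x)$. Then*
$$M\le C_0(N_m(x)+\varphi),\tag{12}$$
$$V_{m'}(x)+C_0^{-1}\sum_{k=m}^{m'-1}\|D_kx\|^2\le V_m(x)+(2\kappa+\varepsilon_m)M^2+C_0\varphi(M+\varphi),\tag{13}$$
*where $\varepsilon_m\to0$ depends only on the parameters.*

*Proof* By the definition of defect, the left side of (9) is at most
$$2\langle f_k,x_{k+1}+2\Gamma L_kx\rangle-2\Gamma\|f_k\|^2\le C\|f_k\|(M+\|f_k\|).$$
Replacing $W_k(x_{k+1},x_k)$ by $V_{k+1}(x)$ costs at most $C(|\alpha_{k+1}-\alpha_k|+|\theta_{k+1}-\theta_k|)M^2$, and these coefficients are summable. Summing (9) gives (13), and also (13) with any $j\in[m,m']$ in place of $m'$ on the left.

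Choose $j$ with $N_j(x)=M$. For $\kappa_0$ small and $m$ large, Lemma 3.1 lets us absorb $(2\kappa+\varepsilon_m)M^2$ on the left. This gives (12). ∎

The next lemma is the central step: over $n^q$ iterations, the energy must halve unless the dissipation in (13) is comparable to it. Testing a monotone nonlinearity against time shifts goes back to Zames and Falb (1968); see also Lessard et al. (2016). Here the shift is chosen so that the drift of $\omega_k$ carries it out of phase.

**Lemma 3.3** *Suppose $E_k\le\kappa_0k^{-q}$ for large $k$. Put $\tau=\lfloor n^q\rfloor$ and $\mathcal D_n=\sum_{k=n}^{n+\tau-1}\|D_k\xi\|^2$. Then, as $n\to\infty$,*
$$V_{n+\tau}(\xi)\le\tfrac12V_n(\xi)+C_1\mathcal D_n+o(1).\tag{14}$$
*The constant $C_1$ depends only on $\beta,p,b$, and is uniform for $b$ in compact subsets of $(0,\infty)$.*

*Proof* Constants $C$ have the dependence stated for $C_1$. They do not depend on the number $\delta\in(0,1/4)$ fixed at the end. Lemma 3.2 applies on every subinterval of $[n,n+\tau]\subset[n,2n]$. By (10), (12) and Lemma 2.2,
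$$M:=\max_{n\le k\le n+\tau}N_k(\xi)\le C_0N_n(\xi)+o(1).\tag{15}$$

*Choice of the shift.* On $[n,2n]$ we have $\omega_k\asymp n^{-p/4}$ and $\omega_k-\omega_{k+1}\asymp n^{-1-p/4}$. Choose an integer $h\asymp n^{1+p/4}/\tau$ such that
$$40/\tau\le h(\omega_k-\omega_{k+1})\le C/\tau$$
there. Since $\tau^3\sim n^{2+p}$,
$$\frac{h}{\omega_n\sqrt\tau}\le C,\qquad\frac{\omega_nh^2}{n}\asymp\frac h\tau\to0.\tag{16}$$

On each of $I_1=[n+\tau/5,n+2\tau/5]$ and $I_2=[n+3\tau/5,n+4\tau/5]$, the phase $h\omega_k$ decreases by at least $2\pi$, in steps of size at most $C/\tau$. So each of the sets
$$\{k\in I_1:|\cos(h\omega_k)|\le\delta\},\qquad\{k\in I_2:\cos(4h\omega_k)\le0\}$$
has at least $\delta\tau/C$ elements. By averaging, they contain indices $k_1$ and $k_2$, respectively, with
$$\sum_{|j-k_i|\le5h}\|D_j\xi\|^2\le\frac{Ch\mathcal D_n}{\delta\tau}.$$

For $|j-k_i|\le5h$ we have $|\gamma_j-\gamma_{k_i}|\le C\omega_n^2h/n$. Apply Lemma 2.1 with $\omega=\omega_{k_i}$, then the Cauchy–Schwarz inequality and (16). Whenever $[m-l,m+l]\subset[k_i-5h,k_i+5h]$, we obtain
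$$\|\xi_{m+l}+\xi_{m-l}-2\cos(l\omega_{k_i})\xi_m\|\le\Theta:=C\sqrt{\mathcal D_n/\delta}+o(1)M.\tag{17}$$

*The shifted difference is small at $k_1$.* Let $m\in\{k_1-1,k_1\}$. Use (17) with $l=h$ and centres $m+h$ and $m+3h$, and subtract. This gives $\|\xi_{m+4h}-\xi_m\|\le4\delta M+2\Theta$. Put $\eta_k=z_{k+4h}-z_k$. Since $\{w_k\}$ converges, $\eta_k=\xi_{k+4h}-\xi_k+o(1)$ uniformly for $k\ge n$. Hence
$$N_{k_1}(\eta)\le C(\delta M+\Theta)+o(1).$$

*It stays small.* By (11), the sum of the defect norms of $\eta$ on $[k_1,k_2]$ is $O(\tau hn^{-1-p/2})(1+M)=o(1)(1+M)$. So (12) gives
$$\max_{k_1\le k\le k_2}N_k(\eta)\le C(\delta M+\Theta)+o(1)(1+M).\tag{18}$$

*It controls the error at $k_2$.* Let $m\in\{k_2-1,k_2\}$. By (17) with $l=4h$,
$$2\|\xi_m\|\le2\big(1-\cos(4h\omega_{k_2})\big)\|\xi_m\|\le\|\eta_m\|+\|\eta_{m-4h}\|+\Theta+o(1).$$
Thus $N_{k_2}(\xi)$ obeys a bound of the form (18). By (12) on $[k_2,n+\tau]$, so does $N_{n+\tau}(\xi)$. Squaring and using (15), we get
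$$V_{n+\tau}(\xi)\le(C\delta^2+o(1))V_n(\xi)+C\mathcal D_n/\delta+o(1).$$
Fix $\delta$ with $C\delta^2\le1/4$. ∎

We can now prove the main convergence result.

**Theorem 3.4** *There is $\kappa_1>0$, depending only on $\beta,a,p$, with the following property. If (A) holds and $\limsup k^qE_k<\kappa_1$, then for all maximal monotone $A,B$ with $S\neq\emptyset$ and all $z_0,z_1$, the sequence (2) converges strongly to $P_Fz_0$. Consequently $J_Bz_k$ converges strongly to a solution of (1).*

*Proof* Suppose $E_k\le\kappa k^{-q}$ for large $k$, where $0\le\kappa\le\kappa_0$. By (13), (15) and Lemma 2.2,
$$V_{n+\tau}(\xi)+C_0^{-1}\mathcal D_n\le(1+C_2\kappa+o(1))V_n(\xi)+o(1),$$
where $C_2$ depends only on $\beta$. Multiply by $C_3=C_0C_1$ and add (14):
$$(1+C_3)V_{n+\tau}(\xi)\le\big(\tfrac12+C_3+C_2C_3\kappa+o(1)\big)V_n(\xi)+o(1).$$
If $C_2C_3\kappa\le1/4$, this gives $V_{n+\tau}(\xi)\le\vartheta V_n(\xi)+o(1)$ with a fixed $\vartheta<1$. Hence $V_{n_i}(\xi)\to0$ along $n_{i+1}=n_i+\lfloor n_i^q\rfloor$. By (15), $\xi_k\to0$, so $z_k=w_k+\xi_k\to P_Fz_0$.

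It remains to choose $\kappa_1$. If $b<a$, then $E_k<0$ for large $k$ by (8), and we may use $\kappa=0$. If $b\ge a$ and $\limsup k^qE_k<1$, then $b\le a+1$, because $q\ge p$. The constant $C_3$ is uniform for $b\in[a,a+1]$. With that value, take $\kappa_1=\min\{1,\kappa_0,(4C_2C_3)^{-1}\}$. ∎

For affine problems, the smallness of the constant is not needed.

**Theorem 3.5** *Assume (A) and $\limsup k^qE_k<\infty$. If the graphs of $A$ and $B$ are affine subspaces and $S\ne\emptyset$, then (2) converges strongly to $P_Fz_0$.*

*Proof* After a translation, $R=R_AR_B$ is linear and nonexpansive. We first replace $R$ by a complex number $\nu$ with $|\nu|=1$, so that $T$ becomes $T_\nu=1-\beta(1-\nu)/2$. Let $\mathcal M_k$ be the $2\times2$ transfer matrix of
$$x_{k+1}=T_\nu\big((1+\theta_k-\alpha_k)x_k-\theta_kx_{k-1}\big).\tag{19}$$
We claim that the products $\mathcal M_k\cdots\mathcal M_j$ are bounded uniformly in $j,k,\nu$, and tend to $0$ as $k\to\infty$ for fixed $j,\nu$.

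*The case $\nu$ away from $1$.* Let $\Lambda$ be an eigenvalue of the limit matrix. By (5), and (9) at $(\alpha,\theta)=(0,\theta^*)$,
$$(|\Lambda|^2-1)W(\Lambda,1)+\mu|\Lambda-1|^4\le0.$$
So $|\Lambda|<1$ unless $\Lambda=1$, which forces $\nu=1$. On a compact set of $\nu\ne1$, one fixed power of the limit matrices therefore has norm at most $1/2$. The claim follows on such sets.

*The case $\nu$ near $1$.* For large $k$, the matrix $\mathcal M_k$ has simple eigenvalues near $1$ and near $\theta^*$. Write the first as $\exp(u_k+it_k)$ with $u_k,t_k$ real and small. The eigenvectors depend smoothly on $(\alpha_k,\theta_k)$, which has bounded variation. Hence, for large $j$,
$$\|\mathcal M_k\cdots\mathcal M_j\|\le C\exp(u_j+\dots+u_k).$$
With $m_k:=\ell_k/(1+\Gamma\ell_k)$, the characteristic equation is
$$m_k(t_k-iu_k)=\beta\,\frac{\nu-1}{\nu+1}=:is,\qquad s\in\mathbb R.\tag{20}$$
Near $0$, the derivative $m_k'$ is close to $i(1-\theta^*)$. For real $t$, $\operatorname{Re}m_k(t)=\Pi_k(t)/|1+\Gamma\ell_k(t)|^2$. By the mean value theorem, $u_k$ equals $-\Pi_k(t_k)$ times a factor between two positive constants. For $\nu=1$ we have $t_k=0$, so $\sum u_k=-\infty$.

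Suppose $u_k>0$. By (7), $u_k\le Ck^{-q}$ and $2\mu_k(\cos t_k-\gamma_k)^2<E_k$. By (8), $E_k/(2\mu_k(1-\gamma_k)^2)\to1-a/b<1$. Therefore $|t_k|\asymp\omega_k$, and
$$\big||t_k|-\omega_k\big|\le C\sqrt{E_k}/\omega_k\le Ck^{q-1-p/4}.$$
Put $s_k=\operatorname{Im}m_k(\omega_k)$. Since $\operatorname{Im}m_k$ is odd, (20) gives $|s|\asymp k^{-p/4}$ and $\big||s|-s_k\big|\le Ck^{q-1-p/4}$. Also $s_k-s_{k+1}\asymp k^{-1-p/4}$.

So all large indices with $u_k>0$ are comparable to $n=|s|^{-4/p}$, and there are $O(n^q)$ of them. Thus $\sum\max\{u_k,0\}$ is bounded uniformly in $\nu$. This proves the claim.

*Conclusion.* In the scalar problem, $v_k=\tilde\alpha_kz_0/(\tilde\alpha_k+1-T_\nu)$ with $\operatorname{Re}(1-T_\nu)\ge0$. Once $\alpha_k$ is decreasing, this sequence has total variation at most $\pi|z_0|/2$. So $\xi$ solves (19) with an added term $T_\nu f_k$ that is summable uniformly in $\nu$, by (10). By the claim, $\xi_k$ is uniformly bounded and tends to $0$.

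Consequently $z_k=\phi_k(R)z_0+\psi_k(R)z_1$, where the polynomials $\phi_k,\psi_k$ are uniformly bounded on the unit circle, and $\phi_k\to\mathbf 1_{\{1\}}$, $\psi_k\to0$ pointwise there.

Complexify $H$. By the unitary dilation theorem (Sz.-Nagy 1953), each $v$ has a finite positive measure $\pi_v$ on the circle such that
$$\langle\phi(R)v,v\rangle=\int\phi\,d\pi_v,\qquad\|\phi(R)v\|^2\le\int|\phi|^2d\pi_v$$
for all polynomials $\phi$. If $v\perp F$, the mean ergodic theorem gives $\pi_v(\{1\})=0$. Dominated convergence then yields $\phi_k(R)v\to0$ and $\psi_k(R)v\to0$. On $F$ the two operators act as $\phi_k(1)\to1$ and $\psi_k(1)\to0$. ∎

**Remark 3.6** Let $k$ be large and $E_k>0$. Then $\operatorname{Re}m_k(\omega_k)<0$, so $m_k(\omega_k-iu)$ is purely imaginary for some small $u>0$. By (20), the scheme frozen at $(\alpha_k,\theta_k)$ has an eigenvalue of modulus $e^u>1$ when $R_AR_B$ is a suitable plane rotation. If $E_k\le0$, (9) excludes such growth. Theorem 3.4 therefore reaches beyond the stability region of the frozen scheme.

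## 4 A divergent example

In a linear problem each frequency is amplified for a limited time only. A nonlinear operator can pass the energy on to lower frequencies, provided the unstable band is wide enough.

We regard $L^2=L^2((0,\pi);\mathbb C)$ as a real Hilbert space, and write
$$\Psi(P,\Lambda):=\langle\Lambda,P\rangle+\Gamma\|\Lambda\|^2.$$
The inequality in (5) for $Q=-\Lambda$ reads $\Psi(P,\Lambda)\le0$.

**Lemma 4.1** *Assume (A) and put $\tau(t)=b^{-1/3}t^q$. There is $K$, depending only on $\beta,p$, with the following property. If $E_k\tau(k)\ge K$ for large $k$, then there is a sequence $\zeta$ in $L^2$ such that $P_k=\zeta_{k+1}$ and $\Lambda_k=L_k\zeta$ satisfy, for all large $j,k$,*
$$\|P_k\|\asymp k^2,\qquad\Psi(P_k,\Lambda_k)\le-\tfrac12E_k\|P_k\|^2,\qquad\Psi(P_j-P_k,\Lambda_j-\Lambda_k)\le0.$$

*Proof* Implied constants depend only on $\beta,p$. The meaning of "large" may depend on all the parameters.

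Put $\sigma(t)=\omega(t)\tau(t)/t$, which is eventually decreasing. By (8), $a\le b$ and
$$K\le E_k\tau(k)\le2\mu_k(1-\gamma_k)^2\tau(k)\sim(k/\tau(k))^2.$$
For large $t$ we therefore have
$$\sigma/\omega=\tau/t\le2K^{-1/2},\qquad(\omega\sigma)^2\asymp1/\tau,\qquad\sigma\tau\to\infty.\tag{21}$$

Fix a smooth $\chi\ge0$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. For large indices define
$$r_t(x)=t^2\sigma(t)^{-1/2}\chi\Big(\frac{x-\omega(t)}{\sigma(t)}\Big),\qquad\zeta_{k+1}(x)=r_k(x)e^{ikx}.$$
Then $\|P_k\|\asymp k^2$, and $|\partial_t^lr_t|\lesssim t^2\sigma^{-1/2}\tau^{-l}$ for $l\le2$. We have $\Lambda_k=\ell_kP_k+G_ke^{ikx}$, where
$$G_k=(1+\theta_k-\alpha_k)e^{-ix}(r_k-r_{k-1})-\theta_ke^{-2ix}(r_k-r_{k-2}).$$
From now on $\sigma,\tau,\omega$ are evaluated at $k$. The derivative bounds give
$$|G_k|\lesssim k^2\sigma^{-1/2}\tau^{-1},\qquad|G_{k+1}-G_k|\lesssim k^2\sigma^{-1/2}\tau^{-2}.\tag{22}$$

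Both $P_k$ and $G_k$ are supported in $U_k=[\omega-2\sigma,\omega+2\sigma]$. By (7) and (21),
$$\Pi_k(x)=-E_k+O(1/\tau)\quad\text{whenever }|x-\omega_k|\lesssim\sigma.\tag{23}$$
Hence
$$\Psi(P_k,\Lambda_k)=-E_k\|P_k\|^2+O(k^4/\tau),\tag{24}$$
which proves the second assertion for large $K$.

Let $h=j-k>0$ and $\Delta=P_j-P_k$. If $U_j\cap U_k=\emptyset$, the cross terms vanish and the third assertion follows from the second. Otherwise $\omega_k-\omega_j\le4\sigma$. For large $K$, (21) then forces $j\le2k$, so all scales at $j$ and $k$ are comparable.

On $U=U_j\cup U_k$, the bounds $|\theta_j-\theta_k|\lesssim h\omega^2/k$ and $|\alpha_j-\alpha_k|\lesssim h\omega^4/k$ give
$$|\ell_j-\ell_k|\lesssim\sigma h/\tau,\qquad|\partial_x(\ell_j-\ell_k)|\lesssim h/\tau.\tag{25}$$
Since $r_j,r_k\ge0$, we have $r_k|e^{ihx}-1|\le2|r_je^{ihx}-r_k|$. Therefore
$$\|\Delta\|^2\ge\frac{k^4}{4\sigma}\int_{|x-\omega|\le\sigma/2}|e^{ihx}-1|^2dx\ge\frac{k^4}2\Big(1-\frac{|\sin(\sigma h/2)|}{\sigma h/2}\Big)\gtrsim k^4\min\{1,\sigma^2h^2\}.\tag{26}$$

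*Case 1: $\sigma h\le1$.* The function $e^{ihx}$ varies by $O(\sigma h)$ on $U$. So (26) gives
$$k^2\Big(\sigma h+\sup_U|e^{ihx}-1|\Big)\lesssim\|\Delta\|.$$
By (22), (25) and $1/\tau\le\sigma$, it follows that $\|\Lambda_j-\Lambda_k-\ell_k\Delta\|\lesssim\|\Delta\|/\tau$. By (23),
$$\Psi(\Delta,\Lambda_j-\Lambda_k)=\big(-E_k+O(1/\tau)\big)\|\Delta\|^2\le0$$
for large $K$.

*Case 2: $\sigma h>1$.* Write $\Psi(\Delta,\Lambda_j-\Lambda_k)=\Psi(P_j,\Lambda_j)+\Psi(P_k,\Lambda_k)-X$. By (22),
$$X=\operatorname{Re}\int\big(\ell_j+\bar\ell_k+2\Gamma\ell_j\bar\ell_k\big)r_jr_ke^{ihx}dx+O(k^4/\tau).$$
Choose $l\in\{j,k\}$ with $E_l=\min\{E_j,E_k\}$. The bracket differs from $2\Pi_l$ by a function obeying the bounds (25). One integration by parts shows that this difference contributes $O(k^4/\tau)$. Thus $X=-2E_l\langle P_j,P_k\rangle+O(k^4/\tau)$ by (23). With (24),
$$\Psi(\Delta,\Lambda_j-\Lambda_k)\le-E_l\|\Delta\|^2+O(k^4/\tau).$$
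By (26), this is nonpositive for large $K$. ∎

**Theorem 4.2** *There is $\kappa_2<\infty$, depending only on $\beta,a,p$, with the following property. If (A) holds and $\liminf k^qE_k>\kappa_2$, then there is a maximal monotone $A$ on $H=\mathbb R\times L^2$ with $0\in A0$ such that, for $B=0$ and $z_0=z_1=(1,0)$, the sequence (2) satisfies $\|z_k\|\to\infty$.*

*Proof* Choose $\kappa_2>0$ with $\kappa_2(a+\kappa_2)^{-1/3}>K$. If $p<1$, then by (8) either $b=a$ or $k^qE_k\to\infty$. If $p=1$, then $E_k\tau(k)\to(b-a)b^{-1/3}$ with $b-a>\kappa_2$. In each case Lemma 4.1 applies.

Set $\zeta_k=0$ for $k\le k_0$, with $k_0$ large, and keep the notation $P_k=\zeta_{k+1}$, $\Lambda_k=L_k\zeta$. The conclusions of the lemma hold for $j,k\ge k_0+2$. The scalar coordinate will take care of the earlier indices.

For $\max\{0,1-\beta\}<\rho<1$, define $s_0=s_1=1$ and
$$s_{k+1}=\rho\big(\alpha_k+(1+\theta_k-\alpha_k)s_k-\theta_ks_{k-1}\big).$$
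Both roots of $X^2-\rho(1+\theta^*)X+\rho\theta^*$ lie in the open unit disc, so $s_k\to0$. For $k\ge1$, $s_k$ is a polynomial in $\rho$ of degree $k-1$. Avoiding countably many $\rho$, we may assume that $s_2,s_3,\dots$ are distinct and nonzero.

For $\delta>0$ put
$$z_k=(s_k,\delta\zeta_k),\qquad Q_k=\alpha_kz_0-L_kz=\big((\rho^{-1}-1)s_{k+1},-\delta\Lambda_k\big).$$
Then
$$\langle Q_j-Q_k,z_{j+1}-z_{k+1}\rangle-\Gamma\|Q_j-Q_k\|^2=c_0(s_{j+1}-s_{k+1})^2-\delta^2\Psi(P_j-P_k,\Lambda_j-\Lambda_k),\tag{27}$$
where $c_0=(\rho^{-1}-1)\big(1-\Gamma(\rho^{-1}-1)\big)>0$ because $1-\beta<\rho<1$.

If $j,k\ge k_0+2$, then (27) is nonnegative. Let $j\le k_0+1$ and $k\ne j$. Then $|s_{j+1}-s_{k+1}|$ is bounded away from $0$. For large $k$, the value of $\Psi$ in (27) is at most $-\frac12E_k\|P_k\|^2+O(k^2)$. This is bounded above, since $E_k\gtrsim1/k$. So for small $\delta$, (27) is nonnegative for all $j,k$. The same reasoning applies with $(0,0)$ in place of $(z_{j+1},Q_j)$.

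Hence the set
$$\{(z_{k+1}-\Gamma Q_k,\;Q_k/\beta):k\ge1\}\cup\{(0,0)\}$$
is monotone. Let $\lambda A$ be a maximal monotone extension. With $B=0$ we have $e=I-J_A$, so $e(z_{k+1}+Q_k)=Q_k/\beta$. Since $y_k=z_{k+1}+Q_k$, the sequence $\{z_k\}$ is the one generated by (2). Its norm is of order $k^2$. ∎

**Corollary 4.3** *Let $\alpha_k$ be as in (A), and let $\theta_k\in[0,1)$ equal $\theta^*+c\sqrt{\alpha_k}$ for large $k$, with $c>0$. Call $c$ admissible if (2) converges strongly for every solvable problem (1), in every Hilbert space and from all starting points.*

(a) *If $p<1$, every $c<c^*$ is admissible and no $c>c^*$ is. For $\beta=1$, $c$ is admissible if and only if $c\le(2/3)^{3/2}$.*

(b) *If $p=1$, there are $c^*<c'\le c''<\infty$, depending on $a,\beta$, such that every $c<c'$ is admissible and no $c>c''$ is. On solvable affine problems, (2) converges strongly for every $c$.*

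*Proof* By (8), $k^pE_k\to a((c/c^*)^2-1)$. We have $q>p$ for $p<1$, and $q=p$ for $p=1$. Theorems 3.4, 3.5 and 4.2 give everything except the endpoint in (a).

For that case let $\beta=1$. The function $\sqrt{2\theta}-\sqrt{1-\theta}$ vanishes at $1/3$, has derivative $(3/2)^{3/2}$ there, and is concave nearby. So for $c=(2/3)^{3/2}$, (4) gives $E_k\le0$ for large $k$, and Theorem 3.4 applies. ∎

**Remark 4.4** Fix $\kappa>0$ and define $\theta_k>\theta^*$, for large $k$, by $E_k=\kappa k^{-q}$. The implicit function theorem, applied to $\sqrt{2\mu}\,(1-\gamma)=(\alpha+\Gamma\alpha^2+\kappa t^{-q})^{1/2}$, shows that (A) holds. For every $p\in(0,1]$, this schedule converges on all solvable problems when $\kappa<\kappa_1$ and fails on one when $\kappa>\kappa_2$. It converges on solvable affine problems for all $\kappa$.

## 5 Final remarks

For constant relaxation and smooth power-law parameters, the anchor raises the admissible inertia of (2) above $\theta^*$ by an amount of order $\sqrt{\alpha_k}$. The transition to divergence occurs when $E_k$ is of order $k^{-(2+p)/3}$, and at that scale only nonlinear operators cause it. These results concern the range of convergence; they do not assert that the extra inertia makes the method faster.

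The following questions remain open:

- whether $\kappa_1$ and $\kappa_2$ can be taken equal, which would determine the critical $c$ for $\alpha_k=a/k$;
- whether the admissible range is larger in a fixed finite dimension, since our example uses a continuum of frequencies;
- what replaces (A) for irregular parameters or variable relaxation.
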